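\documentclass[twocolumn,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb,bm}
\usepackage[colorlinks]{hyperref}
\newcommand{\ket}[1]{\left|#1\right\rangle}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{A Short Proof of the Update Cost in Quantum Hamiltonian Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A trusted quantum simulator can be used to characterize an untrusted one by
supplying the likelihoods that Bayesian inference requires. The main analytic
result of Wiebe, Granade, Ferrie and Cory bounds the number of simulations needed
for one such update. We prove this bound, with explicit constants, from one
identity and the variance of a binomial distribution. The proof uses no expansion,
no assumption that errors are small and no condition on the effective sample size.
Summing the same estimate over outcomes shows that updates for experiments with
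few outcomes are efficient, without appeal to the Loschmidt echo, unimodality or
a guess heuristic.
\end{abstract}
\maketitle

Quantum simulators are most valuable when their predictions are out of reach of
classical computers~\cite{lloyd}, and this is also when they are hardest to check.
Local Hamiltonians can be reconstructed from short--time dynamics~\cite{dasilva},
and Bayesian inference can learn parameters to high precision from few
experiments~\cite{granade}. The Bayesian method, however, must simulate every
hypothesis that it considers. Wiebe, Granade, Ferrie and Cory~\cite{wgfc}
proposed giving that task to a trusted quantum simulator, whose outcome
frequencies then stand in for the exact likelihoods (see
also~\cite{ferrie,imperfect}). The proposal rests on their bound for the number of
simulations that an accurate update requires.

The only derivation of this bound known to us is the original one, in Appendix~D
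of~\cite{wgfc}. It expands the denominator of Bayes' rule, assuming that the
perturbation is small. It then passes from a weighted sum of sampling errors to
their $2$--norm, and from there to their maximum, and invokes the resampling
threshold to recover what was lost. The maximum is finally estimated by the
standard deviation of a single error, which in general misses a factor that grows
with the number of hypotheses. A separate argument, based on the Loschmidt echo,
a unimodal prior and the particle guess heuristic (PGH), is used to conclude that
the cost is polynomial.

Related estimates are common in statistics. That normalizing a measure at most
doubles its relative error is folklore, and versions of this step appear in work
on particle filters, importance sampling and simulation--based
inference~\cite{crisan,agapiou,everitt,frazier}. The closest stability theorem is
Theorem~8 of~\cite{sprungk}. It is stated for log--likelihoods, so it does not
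apply directly to frequencies, which can vanish. Averaging the error over data
generated by the model has been studied for importance sampling with exact
likelihoods~\cite{gonzalez}. We use both ideas and claim neither as new.

Our simplification is to leave the sampling errors in their weighted sum and to
average them there. No worst hypothesis then has to be controlled. Moreover, the
denominator of the resulting estimate is the probability of the datum, so it
cancels in the average over data and never has to be bounded from below. The cost
bound and the efficiency of the update together take three displayed lines,
Eqs.~\eqref{eq:identity}--\eqref{eq:sum}, the first of which is the folklore step.
No outside result beyond textbook inequalities is used.

To fix notation, let the prior consist of $M$ particles $\bm{x}_j$ with weights
$w_j\ge0$ that sum to one, and write $H_j=H(\bm{x}_j)$. An interactive quantum
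likelihood evaluation (IQLE) experiment prepares $e^{iH_-t}e^{-iHt}\ket{\psi}$,
where $H$ is the true Hamiltonian and $H_-$ is a guess, and performs a measurement
with finitely many outcomes. The non--interactive version (QLE) has $H_-=0$. For
an outcome $D$, put
\begin{equation}
p_j=\Pr(D|\bm{x}_j),\qquad Z=\sum_j w_jp_j .
\end{equation}
We write $p_j(D)$ and $Z(D)$ when the outcome needs to be shown. The exact
posterior, defined when $Z>0$, is $\pi_j=w_jp_j/Z$.

The trusted simulator repeats the experiment $N\ge1$ times for each particle,
independently, at a total cost of $MN$ simulations. Let $\hat p_j$ be the fraction
of the runs for $\bm{x}_j$ that return $D$. The algorithm reports
$\hat\pi_j=w_j\hat p_j/\hat Z$, where $\hat Z=\sum_jw_j\hat p_j$. If $\hat Z=0$
it may report any probability vector. The error of the update is
\begin{equation}
\Delta=\|\hat\pi-\pi\|_1 .
\end{equation}

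The cost bound of~\cite{wgfc}, with explicit constants, is the following.
\emph{Take any weights, any experiment, any $\epsilon,\beta>0$, and any true $H$
whose possible outcomes have $Z>0$. Then $\Delta\le\epsilon$ with probability at
least $1-\beta$, provided that}
\begin{equation}
N\ge\frac{4}{\beta\epsilon^2}\,
\E_{D|H}\!\left[\frac{\max_k p_k(1-p_k)}{Z^2}\right].
\label{eq:cost}
\end{equation}
Multiplying by $M$ gives the cost stated there. We prove this in
Appendix~\ref{app:cost}, where we also find that the quantity in brackets may be
replaced by $1/Z$. The update is therefore efficient whenever $M$ and $1/Z$ are
polynomial in the number of qubits. A cost proportional to $1/Z$ is familiar from
rejection sampling~\cite{rubin,rejection}, but here it holds for the unmodified
algorithm.

We next turn to experiments with few outcomes. Define the effective number of
outcomes to be
\begin{equation}
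K=\max_j\Big(\sum_D\sqrt{p_j(D)}\Big)^2 .
\end{equation}
By the Cauchy--Schwarz inequality, $K$ is at most the largest number of outcomes
that a single particle can produce. It is therefore at most the quantity
$\max_j\sum_Dp_j(D)^{-2}$ used in~\cite{wgfc}, and $K\le2$ for a two--outcome
measurement. \emph{If the true Hamiltonian is distributed according to the prior,
then every experiment satisfies}
\begin{equation}
\E[\Delta]\le2\sqrt{K/N}.
\label{eq:efficient}
\end{equation}
By Markov's inequality, $N\ge4K/(\beta\epsilon)^2$ then suffices for error
$\epsilon$ with probability $1-\beta$. This holds for every system size, evolution
time and guess $H_-$, and for priors of any shape.

The efficiency argument in~\cite{wgfc} is phrased informally for a fixed $H$ near
which the prior has converged. Equation~\eqref{eq:efficient} gives a precise
version. \emph{Let $H$ be arbitrary, and suppose that the particles with
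$\|H_j-H\|\le r$ in operator norm have total weight $\rho>0$. Then}
\begin{equation}
\Pr(Z=0\text{ or }\Delta>\epsilon)\le\frac{2}{\rho\epsilon}\sqrt{\frac KN}+rt .
\label{eq:fixed}
\end{equation}
Thus $t$ may grow as the inverse of the uncertainty, as it does under the PGH.
The last term cannot simply be dropped. If $\ket\psi=\ket0$, and $H_-$ and all the
$H_j$ are multiples of $\sigma_z$ while $H$ is a multiple of $\sigma_x$, then the
outcome $\ket1$ can occur even though it has $Z=0$.

The remaining stability estimates of~\cite{wgfc}, for an inexact prior and for the
posterior mean and variance, are recovered in Appendix~\ref{app:stability}. That
work treats the accumulation of errors over many updates only heuristically, and
the same identity gives a bound when there is no resampling. \emph{Suppose that
the particles stay fixed and that $H$ is drawn from their initial weights. Perform
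$T$ adaptively chosen experiments with at most $L$ outcomes each, using
$N\ge(L-1)T$ fresh simulations per particle in each update. Then the $1$--norm
distance $\Delta_T$ between the computed weights and the exact posterior for the
same experiments and data obeys}
\begin{equation}
\E[\Delta_T^2]\le 8(L-1)T/N .
\label{eq:many}
\end{equation}
The experiments may be chosen using the inexact weights, for example by the PGH.
A similar linear growth of the inner sample size with $T$ is known for nested
sequential Monte Carlo methods~\cite{smc2}.

In conclusion, the cost of a Bayesian update on a trusted simulator follows from
the binomial variance, and its efficiency follows because data with small $Z$ are
correspondingly rare. The echo and the PGH remain important for making experiments
informative. In particular, the scaling $O(d\log(1/\delta))$ for the number of
experiments needed to learn $d$ Ising couplings to loss $\delta$ is a numerical
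finding in~\cite{wgfc}. We do not prove it, nor do we bound the number of
particles needed to represent a continuous prior.

\onecolumngrid
\appendix

\section{Cost of a Bayesian Update}\label{app:cost}

\subsection{Proof of the cost bound}

Let $a=Z\pi$ and $\hat a=\hat Z\hat\pi$ be the unnormalized weights. Their entries
sum to $Z$ and $\hat Z$, so $|\hat Z-Z|\le\|\hat a-a\|_1$. We have
\begin{equation}
Z(\hat\pi-\pi)=(\hat a-a)-(\hat Z-Z)\hat\pi,
\qquad\text{and hence}\qquad
Z\Delta\le2\|\hat a-a\|_1 .
\label{eq:identity}
\end{equation}
This holds for any nonnegative vectors $a\ne0$ and $\hat a$, including $\hat a=0$.
In our case $\|\hat a-a\|_1=\sum_jw_j|\hat p_j-p_j|$. Given $D$, the frequency
$\hat p_j$ has mean $p_j$ and variance $p_j(1-p_j)/N$, so the triangle inequality
for the root mean square gives
\begin{equation}
Z\sqrt{\E[\Delta^2|D]}\le\frac{2}{\sqrt N}\sum_jw_j\sqrt{p_j(1-p_j)} .
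\label{eq:key}
\end{equation}
The weighted average on the right is at most $\max_k\sqrt{p_k(1-p_k)}$. Dividing
by $Z$, squaring and averaging over $D$ shows that~\eqref{eq:cost} implies
$\E[\Delta^2]\le\beta\epsilon^2$. Markov's inequality completes the proof.

The weighted average is also at most $\sqrt Z$, by concavity of the square root.
This gives the version of~\eqref{eq:cost} with $1/Z$.

\subsection{Proof of efficiency}

When $H$ is drawn from the prior, the outcome $D$ has probability $Z(D)$.
Summing~\eqref{eq:key} over the outcomes with $Z(D)>0$ therefore
proves~\eqref{eq:efficient}:
\begin{equation}
\E[\Delta]\le\sum_DZ(D)\sqrt{\E[\Delta^2|D]}
\le\frac2{\sqrt N}\sum_jw_j\sum_D\sqrt{p_j(D)}\le2\sqrt{K/N}.
\label{eq:sum}
\end{equation}

\section{Further Consequences for the Stability of Inference}\label{app:stability}

\subsection{A fixed true Hamiltonian}

Let $f(D)=\Pr(\Delta>\epsilon|D)$, and set $f(D)=1$ if $Z(D)=0$. This function
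does not depend on $H$. The final states for $H$ and $H_j$ differ in norm, and
hence in trace distance, by at most $\|e^{-iHt}-e^{-iH_jt}\|\le t\|H-H_j\|$.
Since $0\le f\le1$, each particle within distance $r$ of $H$ satisfies
$\E_{D|H}[f]\le\E_{D|H_j}[f]+rt$. Averaging over these particles with weights
$w_j/\rho$, and then adding the nonnegative terms for the others, gives
\begin{equation}
\E_{D|H}[f]\le\frac1\rho\sum_jw_j\E_{D|H_j}[f]+rt .
\end{equation}
The sum is the failure probability for a Hamiltonian drawn from the prior. It is
at most $(2/\epsilon)\sqrt{K/N}$ by~\eqref{eq:sum} and Markov's inequality, which
proves~\eqref{eq:fixed}.

\subsection{Errors in the prior and in the estimate}

Suppose that the update uses nonnegative weights $w_j+\eta'_j$ and nonnegative
likelihoods $p_j+\eta_j$. Equation~\eqref{eq:identity} gives
\begin{equation}
\Delta\le\frac2Z\sum_j\left(p_j|\eta'_j|+w_j|\eta_j|+|\eta_j\eta'_j|\right).
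\end{equation}
This is the perturbation bound of~\cite{wgfc} with the constant $2$ in place of
$3$, an explicit second--order term and no restriction on the size of the errors.
The two stability criteria given there result from applying the Cauchy--Schwarz
inequality to the first two sums.

Next let $\Lambda=\max_j\|H_j\|$, $\mu=\sum_j\pi_jH_j$ and
$\hat\mu=\sum_j\hat\pi_jH_j$. Then $\|\hat\mu-\mu\|\le\Lambda\Delta$. Every $H_j$
is within $2\Lambda$ of both means, so changing first the weights and then the
mean gives
\begin{equation}
\Big|\sum_j\pi_j\|H_j-\mu\|^2-\sum_j\hat\pi_j\|H_j-\hat\mu\|^2\Big|
\le4\Lambda^2\Delta+4\Lambda\|\hat\mu-\mu\|\le8\Lambda^2\Delta .
\end{equation}
Taking $\epsilon=\delta/\Lambda^2$ in~\eqref{eq:cost} thus makes the error that an
update introduces in the posterior variance $O(\delta)$, with probability
$1-\beta$. This yields the factor $\Lambda^4/\delta^2$ in the final cost estimates
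of~\cite{wgfc}.

\subsection{Accumulation of errors over many updates}

Let $J$ be the index of the true particle, and let $\mathcal F$ be the record of
all experiment choices, data $D_1,\dots,D_T$ and simulator outputs. A superscript
$(s)$ refers to the $s$th experiment. Given the past, only the law of the data
depends on $J$. The likelihood of the record given $J=j$ is therefore
$\prod_sp_j^{(s)}(D_s)$ times a factor independent of $j$, and the exact posterior
is $\pi_j=\Pr(J=j|\mathcal F)$.

The computed weights are proportional to $\pi_jR_j$, where
$R_j=\prod_s\hat p_j^{(s)}(D_s)/p_j^{(s)}(D_s)$. A frequency vanishes whenever its
likelihood does, and we set $0/0=0$. Applying~\eqref{eq:identity} to $a_j=\pi_j$
and $\hat a_j=\pi_jR_j$, and then Jensen's inequality, gives
\begin{equation}
\Delta_T\le2\,\E\big[\,|R_J-1|\,\big|\,\mathcal F\big],
\qquad
\E[\Delta_T^2]\le4\,\E[(R_J-1)^2].
\end{equation}
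Condition on $J$, the first $s-1$ rounds and the choice of the $s$th experiment,
and abbreviate $p=p_J^{(s)}$ and $\hat p=\hat p_J^{(s)}$. The $s$th factor of
$R_J$ then has mean $\sum_D\E[\hat p(D)]=1$ and second moment
\begin{equation}
\sum_{D:\,p(D)>0}\frac{\E[\hat p(D)^2]}{p(D)}
=\sum_{D:\,p(D)>0}\left(p(D)+\frac{1-p(D)}N\right)\le1+\frac{L-1}N .
\end{equation}
Removing the factors one at a time, starting with the last, shows that
$\E[R_J]=1$ and $\E[R_J^2]\le e^u$, where $u=(L-1)T/N\le1$. Hence
$\E[\Delta_T^2]\le4(e^u-1)\le8u$, which is~\eqref{eq:many}.

\end{document}
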